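\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\adv}{\mathcal{A}}
\newcommand{\bid}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\unif}{\Pi_{\mathrm{unif}}}
\newcommand{\wav}{w_{\mathrm{av}}}
\newcommand{\wst}{w_{\mathrm{st}}}
\newcommand{\optav}{\mathrm{opt}_{\mathrm{av}}}
\newcommand{\optst}{\mathrm{opt}_{\mathrm{st}}}
\newcommand{\msum}[1]{\mathrm{sum}(#1)}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{Bid Sequences and Shuffles for Multiple-Object Auctions\\
with a Counting Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a position-randomized auction, a bidder commits to $n$ bids and to a
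randomized algorithm for permuting them, and an adversary learns both.
If the objects are sold at once, the uniform permutation is optimal.
We ask what happens in the two-bidder case if the objects are sold one
by one, so that the adversary can count the used bids as one counts
cards. When the adversary's budget binds in expectation, we solve the
problem for all $n$ and all budgets: a form of {\em linear probing} is
an optimal way to permute any given bids, and the optimal bids solve a
convex program. With equal budgets the adversary then wins exactly
$(n+Q(n))/2$ objects, where $Q$ is Ramanujan's function. When the
budget binds with certainty and the budget ratio $R$ is fixed, counting
is worth $(\kappa(R)+o(1))\sqrt n$ objects as $n\to\infty$, where
$\kappa(R)>0$ is given by a variational formula. In that setting the
uniform permutation asymptotically concedes at least $\pi/2$ times as
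much, whatever bids it is applied to.
\end{abstract}

\section{Introduction}
A bidder who hands her bidding algorithm to an auctioneer must reckon
with the chance that a rival reads it. Her defense is randomization.
Its strength depends on when the random choices come to light, a point
familiar from the distinction between oblivious and adaptive
adversaries in on-line computation~\cite{BE}.

Kao, Qi, and Tan~\cite{KQT} introduced {\em position-randomized}
auctions, where the only random choice is the order of a fixed multiset
of bids. Chen, Kao, and Lu~\cite{CKL} settled the case of two bidders
with arbitrary budgets. Their adversary sees no part of the random
order, and they point out that the problem is trivial if the adversary
sees all of it. Between these extremes lies the situation of any sale
that proceeds lot by lot: the adversary sees the bids already used and
hence knows which ones remain. How much is this knowledge worth, and
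how should the bids be shuffled against it? We study these questions in
the following model.
\begin{enumerate}
\item[M1] A disadvantaged bidder $\bid$ with budget $\beta>0$ and an
adversary $\adv$ with budget $R\beta>0$ compete for $n\geq1$ objects.
Each maximizes the expected number of objects won. The higher bid takes
an object, and a fair coin breaks a tie.
\item[M2] In advance, $\bid$ submits a multiset $B$ of $n$ nonnegative
bids with total at most $\beta$, and a randomized bid-permuting
algorithm $\Pi$. These produce her final sequence $X_1,\ldots,X_n$.
\item[M3] The objects are sold in order. $\adv$ is a {\em counting}
adversary: his bid $a_t\geq0$ on object $t$ may depend on $\Pi$, $B$,
$X_1,\ldots,X_{t-1}$, and private coins.
\end{enumerate}
The budget of $\adv$ is {\em strict} if $\sum_ta_t\leq R\beta$ must
hold with probability one, as in~\cite{CKL}. It is an {\em average}
budget if only $\E\sum_ta_t\leq R\beta$ is required, as in the General
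Lotto relaxation of the Colonel Blotto game~\cite{Hart}.

For a fixed $R$, the result of~\cite{CKL} says that an oblivious
adversary with a strict budget wins $vn+O(1)$ objects, where
\[
v=\tfrac R2\ \text{ if } R\leq1,\qquad
v=1-\tfrac1{2R}\ \text{ if } R\geq1 .
\]
We prove the following results for a counting adversary.
\begin{enumerate}
\item Under an average budget, for all $n$, $R$, and $B$, a simple {\em
probing} algorithm is an optimal way to permute $B$
(Theorem~\ref{thm:average}). The best $B$ is found by a convex program,
whose solutions are recognized by the distribution of the last bid
(Theorem~\ref{thm:bids}).
\item Under an average budget with $R=1$, it is optimal to take bids
proportional to $1,\ldots,n$ and to use them in the order in which
linear probing fills a hash table. Then $\adv$ wins exactly
$(n+Q(n))/2$ objects (Corollary~\ref{cor:Q}), where
\[
Q(n)=\sum_{k=1}^n\frac{n!}{(n-k)!\,n^k}.
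\]
\item Under a strict budget, for each fixed $R$ and $n\to\infty$, the
optimum is $vn+(\kappa(R)+o(1))\sqrt n$ (Theorem~\ref{thm:strict}). The
constant $\kappa(R)$ is positive and is defined through the concave
majorant of a Brownian bridge; we have bounds for it but no closed
form. If $\bid$ permutes uniformly, then with any bids the coefficient
of $\sqrt n$ is asymptotically at least $\frac\pi2\kappa(R)$
(Corollary~\ref{cor:uniform}).
\end{enumerate}

Two lines of earlier work are relevant. The first concerns the auction
itself. Kao et al.~\cite[\S5]{KQT} briefly treat a sequential sale, but
there only winning bids use up the budget and no multiset of bids is
fixed, so nothing can be counted. The second concerns games where one
player must use up a prescribed multiset of moves. It begins with the
guessing problems of Blackwell and Hodges~\cite{BH} and Diaconis and
Graham~\cite{DG}. Spiro~\cite{Spiro} found the optimal shuffle against
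a card guesser. Closest to our problem, Spiro, Surya, and
Zeng~\cite{SSZ} found the optimal strategy of the restricted player in
Rock, Paper, Scissors, and proved that her loss has square-root order
in a class of games with a fixed number of moves. Janson~\cite{Janson}
determined the constant for Rock, Paper, Scissors. These results do not
cover our auction, where the number of distinct moves grows with $n$,
the multiset is itself to be optimized, and the opponent has a budget.
Techniques borrowed from elsewhere are credited where they are used.

We need a few definitions. Sets of bids are multisets, and $\msum{B}$
is the total of $B$. Let $\wav(\Pi,B)$ (respectively, $\wst(\Pi,B)$) be
the supremum of the expected number of objects won by a counting
adversary with an average (respectively, strict) budget. Statements
about how much $\adv$ wins against $(\Pi,B)$ refer to this supremum.
Let $\optav(n,R)$ and $\optst(n,R)$ be the corresponding infima over
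$(\Pi,B)$. Let $\unif$ be the uniform bid-permuting algorithm.

Section~\ref{sec:algorithm} describes the probing algorithm.
Section~\ref{sec:average} shows that it is optimal under an average
budget. Section~\ref{sec:strict} treats a strict budget.
Section~\ref{sec:open} lists open problems.

\section{The bid-permuting algorithm of the disadvantaged bidder}
\label{sec:algorithm}
The idea is to let $\bid$ play against an imaginary opponent with
random bids, whom she matches as cheaply as she can.
In~\S\ref{sec:rule} we count the rounds in which she fails.
In~\S\ref{sec:upper} we use that count to bound the winning of the real
opponent.

\subsection{The probing algorithm}\label{sec:rule}
Let $u_1,\ldots,u_n$ be positive numbers, called {\em probes}. The {\em
probing rule} lets $X_t$ be the smallest unused bid that is at least
$u_t$. If there is none, then $X_t$ is the smallest unused bid, and
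round $t$ is a {\em wrap}. This is the rule of linear
probing~\cite{Knuth}. Giving up the weakest bid in a hopeless round is
also the classical tactic of Tian Ji's horse race
(see~\cite{Mackenzie}).

Throughout, $V_1,\ldots,V_n$ are independent and uniform on $(0,1]$.
The {\em probing algorithm with prices} $\lambda_1,\ldots,\lambda_n>0$
applies the rule to $u_t=V_t/\lambda_t$. The price $\lambda_t$ may
depend on $V_1,\ldots,V_{t-1}$. Let $\Pi_\lambda$ be the algorithm with
constant price $\lambda$. With a balanced search tree it runs in
$O(n\log n)$ time.

For a multiset $Y$ of bids and a multiset $U$ of at most $|Y|$ probes,
define
\[
D_{Y,U}(x)=|Y\cap[0,x]|-|U\cap[0,x]|,\qquad
d(Y,U)=\max_{x\geq0}D_{Y,U}(x).
\]
If $Y$ consists of $y_1\leq\cdots\leq y_k$ with $k\geq1$, then the
maximum is attained at a bid, and
\begin{equation}\label{eq:d}
d(Y,U)=\max_{1\leq i\leq k}\bigl(i-|U\cap[0,y_i]|\bigr).
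\end{equation}
Let $\Phi(Y)=\E\,d(Y,U)$, where $U$ consists of $|Y|$ independent
uniform points of $(0,1]$. In particular, $\Phi(\emptyset)=0$.

\begin{lemma}\label{lem:wrap}
With probes $U=\{u_1,\ldots,u_n\}$, the number of wraps is $d(B,U)$.
\end{lemma}
\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Write
$D=D_{B,U}$, $u=u_1$, and $y=X_1$. We examine the effect of deleting
$y$ from $B$ and $u$ from $U$.

Case 1: $y\geq u$. The deletion raises $D$ by one on $[u,y)$ and
changes nothing else. That interval contains no bid, so on it $D$ was
at most $D(u-)-1$. Hence the maximum is unchanged.

Case 2: round 1 is a wrap. The deletion lowers $D$ by one on $[y,u)$
and changes nothing else. The largest bid $y'$ lies in this interval,
and $D(y')\geq1$. Also, $D(x)\leq0$ for $x<y$, and $D(x)\leq D(y')-1$
for $x\geq u$. Thus all maximizers of the integer-valued function $D$
lie in $[y,u)$, and the maximum drops by exactly one.
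\end{proof}

\subsection{An upper bound on $\adv$'s winning}\label{sec:upper}
\begin{lemma}\label{lem:upper}
Against the probing algorithm, the expected winning of any counting
adversary is at most
$\E\,d(B,\{u_1,\ldots,u_n\})+\E\sum_t\lambda_ta_t$. In particular,
\begin{equation}\label{eq:upper}
\wav(\Pi_\lambda,B)\leq\Phi(\lambda B)+\lambda R\beta .
\end{equation}
\end{lemma}
\begin{proof}
If $\adv$ wins a round $t$ that is not a wrap, then
$a_t\geq X_t\geq u_t$, so $V_t\leq\lambda_ta_t$. Since $V_t$ is
independent of $(\lambda_t,a_t)$, this event has probability at most
$\E\lambda_ta_t$. Lemma~\ref{lem:wrap} counts the other rounds.
\end{proof}
We let $\Pi_0$ be any bid-permuting algorithm. Since $\Phi(0\cdot
B)=n$, Inequality~(\ref{eq:upper}) also holds for $\lambda=0$.

\section{The optimality of probing under an average budget}
\label{sec:average}
This section shows that Inequality~(\ref{eq:upper}), at the best price,
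cannot be improved by any bid-permuting algorithm. It then optimizes
the bids.

\subsection{Technical lemmas}
The first lemma says that losing a bid has the same effect on $d$ as
gaining a probe, and that one particular bid governs both changes.

\begin{lemma}\label{lem:last}
Let $|U|=|Y|-1$, and let $a$ be the least maximizer of $D_{Y,U}$.
\begin{enumerate}
\item For each $y\in Y$, we have $d(Y-\{y\},U)=d(Y,U)-\ind{y\leq a}$.
\item For each $u>0$, we have $d(Y,U\cup\{u\})=d(Y,U)-\ind{u\leq a}$.
\item After the probing rule has processed $U$, the unused bid of $Y$
is $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statements 1 and 2. Each operation subtracts one from $D_{Y,U}$ on a
half-line, namely $[y,\infty)$ or $[u,\infty)$. The maximum drops by
one if the half-line contains every maximizer, and is unchanged
otherwise.

Statement 3. Let $a'$ be the unused bid. An additional probe $u$ wraps
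exactly when $u>a'$. By Lemma~\ref{lem:wrap} and Statement~2,
$\ind{u>a}-\ind{u>a'}$ is constant for $u>0$. Therefore $a=a'$.
\end{proof}

Let $\Delta=\{y\in\mathbb R^n\mid0\leq y_1\leq\cdots\leq y_n\leq1\}$.
Given $y\in\Delta$ and a set $U$ of $n-1$ independent uniform points,
let $q_i(y)$ be the probability that $i$ is the least index maximizing
$i-|U\cap[0,y_i]|$. Then $\sum_iq_i=1$, and $q_i=0$ whenever
$y_i=y_{i+1}$. For the remaining indices, Lemma~\ref{lem:last}(3) shows
that $q_i(y)$ is the probability that the {\em last} bid is $y_i$ when
$\Pi_1$ permutes $y$.

The next proof derives convexity from submodularity and linearity along
$(1,\ldots,1)$, as in the theory of L-convex functions~\cite{Murota}.

\begin{lemma}\label{lem:convex}
On $\Delta$, the function $\Phi$ is a convex polynomial with
$\partial_i\Phi=-nq_i$.
\end{lemma}
\begin{proof}
Let $f(z)=\max_i(i-z_i)$. Let $e_1,\ldots,e_n$ be the unit vectors, and
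let $c_j=\sum_{i\geq j}e_i$ for $1\leq j\leq n+1$. Put $y_0=0$ and
$y_{n+1}=1$. Let $Z^{(k)}$ be a sum of $k$ independent vectors, each
equal to $c_j$ with probability $y_j-y_{j-1}$. By
Equation~(\ref{eq:d}), $\Phi(y)=\E f(Z^{(n)})$, which is a polynomial.
The product rule gives
\[
\partial_i\Phi
=n\,\E\bigl[f(Z^{(n-1)}+c_i)-f(Z^{(n-1)}+c_{i+1})\bigr].
\]
If $z$ is an integer vector and $I$ is the least index maximizing
$i-z_i$, then $f(z+c_j)=f(z)-\ind{j\leq I}$. Hence
$\partial_i\Phi=-nq_i$.

It follows that $\sum_i\partial_i\Phi=-n$, so each row of the Hessian
$H$ sums to zero. For $i\neq j$, a second differentiation gives
\[
H_{ij}=n(n-1)\,\E\bigl[f(Z+e_i+e_j)-f(Z+e_i)-f(Z+e_j)+f(Z)\bigr],
\]
where $Z=Z^{(n-2)}+c_{i+1}+c_{j+1}$. The larger of $f(Z+e_i)$ and
$f(Z+e_j)$ equals $f(Z)$, and the smaller is at least $f(Z+e_i+e_j)$.
Thus $H_{ij}\leq0$, and
$\xi^{\top}H\xi=-\sum_{i<j}H_{ij}(\xi_i-\xi_j)^2\geq0$ for every $\xi$.
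\end{proof}

\subsection{A matching lower bound on $\adv$'s winning}
In each round, our adversary simulates the probing algorithm on the
unused bids and offers the bid that comes out last. Abernethy, Warmuth,
and Yellin~\cite{AWY} used a similar random playout in a game of
prediction with experts.

\begin{lemma}\label{lem:lower}
For all $\Pi$ and $B$, there is a $\lambda\geq0$ with
$\wav(\Pi,B)\geq\Phi(\lambda B)+\lambda R\beta$.
\end{lemma}
\begin{proof}
For $b\geq0$, let $\psi(b)$ be the supremum of
$\sum_t\Pr(a_t\geq X_t)$ over counting adversaries with
$\E\sum_ta_t\leq b$. Ties do not matter: $\adv$ can bid zero throughout
with probability $\epsilon$, and otherwise add $\epsilon R\beta/n$ to
each bid. Hence $\wav(\Pi,B)=\psi(R\beta)$. Since strategies can be
mixed, $\psi$ is concave, and it is nondecreasing. So there is a
$\lambda\geq0$ such that
\begin{equation}\label{eq:super}
\psi(R\beta)\geq\psi(b)-\lambda b+\lambda R\beta
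\quad\text{for all }b\geq0 .
\end{equation}
If $\lambda=0$, then $\psi(R\beta)\geq\psi(n\beta)=n$, and we are done.

Assume $\lambda>0$. In round $t$, let $Y$ consist of the unused bids
multiplied by $\lambda$. Then $\adv$ draws a fresh set $U$ of $|Y|-1$
uniform points and finds the number $a$ of Lemma~\ref{lem:last}. He
bids $a_t=a/\lambda$ if $a\leq1$, and $a_t=0$ otherwise. In both cases
\[
\ind{a_t\geq X_t}-\lambda a_t\geq\ind{\lambda X_t\leq a}-\min\{1,a\}.
\]
Fix $X_1,\ldots,X_t$ and average over $U$. By Lemma~\ref{lem:last},
\[
\Phi(Y-\{\lambda X_t\})=\E\,d(Y,U)-\Pr(\lambda X_t\leq a),\qquad
\Phi(Y)=\E\,d(Y,U)-\E\min\{1,a\}.
\]
Thus the conditional expectation of $\ind{a_t\geq X_t}-\lambda a_t$ is
at least $\Phi(Y)-\Phi(Y-\{\lambda X_t\})$. These differences telescope
to $\Phi(\lambda B)$. For $b=\E\sum_ta_t$, we obtain
$\psi(b)-\lambda b\geq\Phi(\lambda B)$, and
Inequality~(\ref{eq:super}) completes the proof.
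\end{proof}

Define $G(y)=\Phi(y)+R\sum_iy_i$. By Lemma~\ref{lem:convex}, $G$ is
convex on $\Delta$, and $\partial_iG=R-nq_i$.

\begin{theorem}\label{thm:average}
The following statements hold for all $n\geq1$ and $R>0$.
\begin{enumerate}
\item For each $B$, we have $\min_\Pi\wav(\Pi,B)=
\min_{\lambda\geq0}\{\Phi(\lambda B)+\lambda R\beta\}$. If $\lambda$
attains the right side, then $\Pi_\lambda$ attains the left side.
\item We have $\optav(n,R)=\min_{y\in\Delta}G(y)$. If $y\neq0$ is a
minimizer and $\lambda=\msum{y}/\beta$, then $(\Pi_\lambda,y/\lambda)$
attains $\optav(n,R)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement 1 combines Lemmas~\ref{lem:upper} and~\ref{lem:lower}. For
Statement~2, note that lowering the entries of $\lambda B$ that exceed
$1$ to $1$ leaves $\Phi$ unchanged, by Equation~(\ref{eq:d}). Since
$\msum{B}\leq\beta$, we get
$\Phi(\lambda B)+\lambda R\beta\geq\min_\Delta G$. Conversely, for
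$y\neq0$ the stated algorithm concedes at most $G(y)$, and every
algorithm concedes at most $G(0)=n$.
\end{proof}

\subsection{The optimal bid sets}
\begin{theorem}\label{thm:bids}
Let $y\in\Delta$.
\begin{enumerate}
\item If $R<1$, then $y$ minimizes $G$ if and only if $y_n=1$ and
$q_i(y)=R/n$ for all $i<n$.
\item If $R>1$, then $y$ minimizes $G$ if and only if it has exactly
$\lceil n/R\rceil-1$ positive entries and $q_i(y)=R/n$ for each of
them.
\item If $R=1$, then $y=(\frac1n,\frac2n,\ldots,\frac nn)$ minimizes
$G$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with sufficiency, using $\sum_iq_i=1$. Under the conditions of
Statement~1, $\partial_iG=0$ for $i<n$, while $\partial_nG<0$ and
$y_n=1$. Under those of Statement~2, the $q_i$ of the zero entries add
up to at most $R/n$. So $\partial_iG\geq0$ at the zero entries, and
$\partial_iG=0$ at the others. In Statement~3, $\Pi_1$ is linear
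probing in a circular table of $n$ cells with uniform hash addresses
$\lceil nV_t\rceil$. By rotational symmetry $q_i=1/n$, so the gradient
vanishes. In each case, convexity shows that $y$ is a minimizer.

For necessity, let $y$ be a minimizer with $z$ zero entries. The
positive entries are distinct. Otherwise the first entry of a run of
equal positive entries has $\partial_iG=R>0$ and can be lowered. Hence
each positive entry can be lowered, and can be raised unless it equals
$1$. It therefore has $q_i\geq R/n$, with equality if $y_i<1$.

If $z\geq1$, then $q_i=0$ for $i<z$, and $q_z\leq R/n$ because $y_z$
can be raised. Moreover, $z\geq1$ implies $y_n<1$. Indeed, if $y_n=1$,
then $i-|U\cap[0,y_i]|$ equals $z$ at $i=z$ and $1$ at $i=n$, which
gives the contradiction $q_n=0$.

Case 1: $R<1$. Some $q_i$ exceeds $R/n$, so $y_n=1$. Hence $z=0$, and
Statement~1 follows.

Case 2: $R>1$. Some $q_i$ is below $R/n$, so $z\geq1$ and $y_n<1$.
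Hence $q_z=1-(n-z)R/n\leq R/n$. Also $q_z>0$: this is clear for $z=n$,
and otherwise $z$ is the least maximizing index whenever
$U\subseteq(0,y_{z+1}]$. Thus $n-z<n/R\leq n-z+1$, and Statement~2
follows.
\end{proof}

\begin{fact}[Knuth {\cite[\S6.4, Theorem K; \S1.2.11.3]{Knuth}}]
\label{fact:knuth}
If linear probing inserts $n$ keys with independent uniform addresses
into a circular table of $n$ cells, then the expected total
displacement is $n(Q(n)-1)/2$. Moreover,
$Q(n)=\sqrt{\pi n/2}-\frac13+O(n^{-1/2})$.
\end{fact}

\begin{corollary}\label{cor:Q}
Under an average budget with $R=1$, it is optimal for $\bid$ to use the
bids $\frac{2i\beta}{n(n+1)}$, $1\leq i\leq n$, in the order in which
linear probing fills the cells $i$. Furthermore,
\[
\optav(n,1)=\frac{n+Q(n)}2
=\frac n2+\sqrt{\frac{\pi n}8}-\frac16+O(n^{-1/2}).
\]
\end{corollary}
\begin{proof}
Let $y_i=i/n$. A wrap is a step from cell $n$ to cell $1$. By symmetry,
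such steps account for a fraction $1/n$ of the expected total
displacement. So $\Phi(y)=(Q(n)-1)/2$ by Lemma~\ref{lem:wrap} and
Fact~\ref{fact:knuth}. Now add $\sum_iy_i=(n+1)/2$, and apply
Theorems~\ref{thm:average} and~\ref{thm:bids}.
\end{proof}

{\em Remark.} These are exactly the bids that~\cite{CKL} prescribes for
$R=1$, where an oblivious adversary wins $\frac{n+1}2-\frac1n$ objects
for $n\geq2$. Only the shuffle has changed.

\section{The case of a strict budget}\label{sec:strict}
An adversary with a strict budget cannot move money from one outcome of
the shuffle to another. We exploit this by letting the price vary as a
martingale. In this section $R$ is fixed, $n\to\infty$, and implied
constants may depend on $R$.

\subsection{The constant $\kappa(R)$}
Let $\rho=\min\{1,1/R\}$ and $m=R\rho^2/2\leq\rho/2$. We choose the
unit of money so that $\beta=n\rho^2/2$. The budget of $\adv$ is then
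$nm$. Let $\Lambda(x)=1-\rho+x$ for $x\in[0,\rho]$, so that
$\Lambda(m)=v$. Let $\mu$ be the probability measure with density $R$
on $[0,\rho]$ and an atom of mass $1-R\rho$ at $0$. It has mean $m$ and
a variance $\sigma^2\in(0,\frac14]$. The distribution function
$\Lambda$ and the measure $\mu$ are the usual General Lotto
strategies~\cite{Hart}.

For a bounded function $h$ on $[0,\rho]$, let $\|h\|=\sup|h|$ and
\[
\Gamma(h)=\min\{\ell(m)\mid\ell\text{ is affine and }\ell\geq h\}
=\min_{s\in\mathbb R}\Bigl\{sm+\sup_x\bigl(h(x)-sx\bigr)\Bigr\}.
\]
This is the value at $m$ of the least concave majorant of $h$. The
functional $\Gamma$ is subadditive, positively homogeneous, and
$1$-Lipschitz for $\|\cdot\|$. It satisfies
$\Gamma(h+\ell)=\Gamma(h)+\ell(m)$ for affine $\ell$. Comparing an
optimal line at $0$, $m$, and $\rho$ shows that its slope has absolute
value at most $2\|h\|/m$. For upper semicontinuous $h$, we have the
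standard formula
\begin{equation}\label{eq:dual}
\Gamma(h)=\max\Bigl\{\int h\,d\nu\Bigm|
\nu\text{ is a probability measure on $[0,\rho]$ with mean }m\Bigr\}.
\end{equation}
Let $W$ be a standard Brownian bridge on $[0,1]$, and define
\begin{equation}\label{eq:kappa}
\kappa(R)=\inf\Bigl\{\E\,\Gamma(g+W)\Bigm|
g\text{ is Lipschitz on $[0,\rho]$ and }\int g\,d\mu=0\Bigr\}.
\end{equation}

\begin{fact}[See~\cite{SW}]\label{fact:bridge}
Let $P_k(x)=k^{-1/2}\sum_{t\leq k}(x-\ind{V_t\leq x})$ for $x\in[0,1]$.
\begin{enumerate}
\item We have $\Pr(\sup|P_k|>s)=O(e^{-2s^2})$ uniformly in $k$, and the
$P_k$ can be coupled with $W$ so that $\E\sup|P_k-W|\to0$.
\item The maximum of $W$ has mean $\sqrt{\pi/8}$. It is almost surely
attained at a unique point, which is uniform on $[0,1]$.
\end{enumerate}
\end{fact}

\begin{lemma}\label{lem:kappa}
If $R\leq1$, then $R\sqrt{\pi/32}\leq\kappa(R)<\sqrt{\pi/8}$. If
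$R\geq1$, then $\kappa(R)=\kappa(1)/\sqrt R$.
\end{lemma}
\begin{proof}
Case 1: $R\leq1$. The maximizer of $W$ is almost surely not $m$, so
$\Gamma(W)<\max W$ by Equation~(\ref{eq:dual}). Taking $g=0$ gives the
upper bound. For the lower bound, the process $S(s)=W(s/2)+W(1-s/2)$ on
$[0,1]$ has covariance $\min\{s,s'\}$ and is thus a Brownian motion.
Let $T$ maximize the bridge $S(s)-sS(1)$. Then $T$ is uniform and
independent of $S(1)$, so $\E S(T)=\sqrt{\pi/8}$. Let $\nu$ put mass
$1-R$ at $0$, and mass $R/2$ at each of $T/2$ and $1-T/2$. This random
measure always has mean $m$, and its expectation is $\mu$. Hence each
$g$ in Equation~(\ref{eq:kappa}) satisfies
$\E\Gamma(g+W)\geq\E\int(g+W)\,d\nu=\frac R2\sqrt{\pi/8}$.

Case 2: $R\geq1$. Here $\mu$ is uniform on $[0,\rho]$ and $m=\rho/2$.
For $x\in[0,1]$, we have $W(\rho x)=\sqrt\rho\,W'(x)+xW(\rho)$, where
$W'$ is a standard bridge. The affine term has mean zero and does not
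affect $\E\Gamma$. Rescaling $g$ gives $\kappa(R)=\sqrt\rho\,\kappa(1)$.
\end{proof}

\subsection{An upper bound from martingale prices}
\begin{lemma}\label{lem:strictupper}
$\optst(n,R)\leq vn+(\kappa(R)+o(1))\sqrt n$.
\end{lemma}
\begin{proof}
Fix $g$ as in Equation~(\ref{eq:kappa}). It suffices to prove the bound
with $\E\Gamma(g+W)$ in place of $\kappa(R)$, so constants may depend
on $g$. Adding a multiple of $x-m$ to $g$ changes neither
$\int g\,d\mu$ nor $\Gamma(g+W)$. We may therefore assume $g(0)=0$, and
hence $\int_0^\rho g(x)\,dx=0$. Let $\delta=n^{-1/3}$, and let $n$ be
large.

{\em The bids.} The function $C=n\Lambda+\sqrt n\,g$ is nonnegative and
increasing on $[0,\rho]$, and $n-C(\rho-\delta)=(1+o(1))n\delta$. Let
$B$ have exactly $\lfloor C(x)\rfloor$ bids in $[0,x]$ for each
$x\in[0,\rho-\delta]$, and let its other bids equal $\rho+\delta$. Then
\[
\msum{B}=\int_0^\rho(n-C(x))\,dx+O(n\delta^2)=\beta+O(n^{1/3}).
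\]
Scaling $B$ to total $\beta$ is equivalent to keeping $B$ and giving
$\adv$ the budget $b=R\cdot\msum{B}=nm+O(n^{1/3})$. We do the latter.

{\em The prices.} Let
$W_k(x)=n^{-1/2}\sum_{t\leq k}(x-\ind{V_t\leq x})$ and
$n'=n-\lceil n^{0.9}\rceil$. Let $L$ be the least optimal slope in
$\Gamma(g+W_{n'})$ if its absolute value is at most $\log n$, and let
$L=0$ otherwise. With $L_t=\E[L\mid V_1,\ldots,V_t]$, define
\[
\lambda_1=1+\frac{L_0}{\sqrt n},\qquad
\lambda_{t+1}=\lambda_t+\frac{\sqrt n}{n-t}(L_t-L_{t-1})
\quad(1\leq t<n).
\]
The prices form a martingale, and
\begin{equation}\label{eq:prices}
\sum_{t=1}^n(\lambda_t-1)=\sqrt n\,L_{n-1}=\sqrt n\,L .
\end{equation}
The increments vanish for $t>n'$. The weights $\sqrt n/(n-t)$ increase
with $t$ and are at most $n^{-0.4}$ for $t\leq n'$. Summation by parts
therefore gives $|\lambda_t-1|\leq3n^{-0.4}\log n=o(\delta)$.

Since $a_t$ depends only on $V_1,\ldots,V_{t-1}$ and independent coins,
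$\E\lambda_ta_t=\E\lambda_na_t$. The strict budget now yields
\begin{equation}\label{eq:spend}
\E\sum_t\lambda_ta_t=\E\Bigl[\lambda_n\sum_ta_t\Bigr]\leq\lambda_1b
=nm+m\sqrt n\,\E L+o(\sqrt n).
\end{equation}

{\em The wraps.} Let $D=D_{B,U}$, where $U$ is the set of probes. Let
$J$ consist of $0$ and the bids in $[0,\rho-\delta]$. For $x\in J$ we
have $\lambda_tx\leq1$. So the variables
\[
\xi_t(x)=\ind{V_t\leq\lambda_tx}-\ind{V_t\leq x}-(\lambda_t-1)x
\]
are martingale differences with absolute value at most $1$ and
conditional variance at most $\delta$. Hence
$\E\exp(\pm\delta\sum_t\xi_t(x))\leq\exp(n\delta^3)=e$. Summing over
$x\in J$ and applying Jensen's inequality gives
$\E\max_{x\in J}|\sum_t\xi_t(x)|=O(n^{1/3}\log n)$. By
Equation~(\ref{eq:prices}), each $x\in J$ satisfies
\[
D(x)\leq n(1-\rho)+\sqrt n\,\bigl(g(x)+W_n(x)-Lx\bigr)-\sum_t\xi_t(x).
\]
At the remaining bid value, $D(\rho+\delta)$ is at most the number of
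$t$ with $V_t>\rho+\delta/2$. This number exceeds
$D(0)=\lfloor n(1-\rho)\rfloor$ with probability zero if $\rho=1$, and
with probability $\exp(-\Omega(n\delta^2))$ otherwise, by Hoeffding's
inequality. So this value contributes $o(1)$ to $\E\,d(B,U)$.

By Lemma~\ref{lem:upper} and Inequality~(\ref{eq:spend}), $\adv$ wins
at most
\[
vn+\sqrt n\;\E\Bigl[Lm+\sup_{x\in[0,\rho]}
\bigl(g(x)+W_n(x)-Lx\bigr)\Bigr]+o(\sqrt n).
\]
By Fact~\ref{fact:bridge}(1), $\E\|W_n-W_{n'}\|\to0$, so we may replace
$W_n$ with $W_{n'}$. The bracket then equals $\Gamma(g+W_{n'})$, unless
$\|g+W_{n'}\|>\frac m2\log n$. In that event the two differ by at most
$2\|g+W_{n'}\|$. By Fact~\ref{fact:bridge}(1) again, the expectation
tends to $\E\Gamma(g+W)$.
\end{proof}

\subsection{Technical lemmas}
Now let $(\Pi,B)$ be arbitrary. Scaling $B$ up cannot help $\adv$, and
he wins everything if all bids are zero. We may thus assume
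$\msum{B}=\beta$. Define
\[
F(x)=\tfrac1n|B\cap[0,x]|,\qquad
F_t(x)=\Pr(X_t\leq x\mid X_1,\ldots,X_{t-1}).
\]
Write $\avg{Z_t}=\frac1n\sum_{t=1}^n\E Z_t$, so that
$\avg{F_t(x)}=F(x)$. By $\int_0^\infty(1-F)=\rho^2/2$ and $R\rho-m=v$,
we have
\begin{equation}\label{eq:lotto}
\int F\,d\mu\geq R\int_0^\rho F(x)\,dx
=v+R\int_\rho^\infty(1-F(x))\,dx .
\end{equation}

The first lemma lets $\adv$ randomize at almost no cost in spite of his
strict budget. It orders each new bid oppositely to the running total,
a device known from balancing the row sums of a matrix
(see~\cite{CY}).

\begin{lemma}\label{lem:round}
For each $t$, let $\nu_t$ be a probability measure on $[0,2]$ that is
determined by $X_1,\ldots,X_{t-1}$ and has mean $m_t\geq m/2$. Then
\[
\wst(\Pi,B)\geq\E\sum_t\int F_t\,d\nu_t
-\frac2m\,\E\Bigl(\sum_tm_t-nm\Bigr)^+-O(1).
\]
In particular, $\wst(\Pi,B)\geq\sum_t\E\,\Gamma(F_t)-O(1)$.
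\end{lemma}
\begin{proof}
Condition on $X_1,\ldots,X_n$. We construct variables $\alpha_t$ with
law $\nu_t$ such that each $S_t=\sum_{s\leq t}(\alpha_s-m_s)$ is
supported on an interval of length $2$. Given $S_{t-1}$, $\adv$ uses a
fresh coin to obtain a uniform variable $T$ such that $S_{t-1}$ is the
$T$-quantile of its own law. He lets $\alpha_t$ be the $(1-T)$-quantile
of $\nu_t$. This step needs only $\nu_1,\ldots,\nu_t$ and his coins.
Now $S_t$ is the sum of a nondecreasing and a nonincreasing function of
$T$, each of oscillation at most $2$. So it has oscillation at most
$2$. Since it has mean zero, $|S_t|\leq2$.

Let $\adv$ bid $\alpha_t+1/n$ as long as $m_1+\cdots+m_t\leq nm-3$, and
zero afterwards. He spends at most $nm$. By $m_t\geq m/2$, he bids zero
in at most $1+\frac2m\bigl(3+(\sum_tm_t-nm)^+\bigr)$ rounds. In the
other rounds he wins whenever $\alpha_t\geq X_t$, and
$\Pr(\alpha_t\geq X_t)=\E\int F_t\,d\nu_t$. The last statement follows
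from Equation~(\ref{eq:dual}).
\end{proof}

The second lemma says that any good shuffle must draw almost every bid
from approximately $\Lambda$.

\begin{lemma}\label{lem:stable}
If $\wst(\Pi,B)\leq vn+o(n)$ along a sequence of bidding algorithms
with $n\to\infty$, then $\avg{\int|F_t-\Lambda|\,d\mu}\to0$.
\end{lemma}
\begin{proof}
Among the affine functions that are at least $F_t$ on $[0,2]$, let
$\ell_t$ have the least value at $m$. Let $s_t$ be its slope. Then
$s_t\geq0$ because $F_t$ is nondecreasing, and $s_t\leq1/m$ because
$\ell_t(0)\geq0$ and $\ell_t(m)\leq1$. Let
$\gamma_t=\int(\ell_t-F_t)\,d\mu\geq0$. By Lemma~\ref{lem:round} and
the analogue of Equation~(\ref{eq:dual}) on $[0,2]$,
\[
\avg{\gamma_t}+\int F\,d\mu=\avg{\ell_t(m)}\leq v+o(1).
\]
Together with Inequality~(\ref{eq:lotto}), this shows
\begin{equation}\label{eq:limits}
\avg{\gamma_t}\to0,\qquad\avg{\ell_t(m)}\to v,\qquad
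\int F\,d\mu\to v,\qquad\int_\rho^\infty(1-F)\to0 .
\end{equation}

We first determine $\ell_t(\rho)$. For $0<\epsilon<\rho$, the bounds on
$s_t$ give
\[
1-\ell_t(\rho)\leq\frac\epsilon m
+\frac1\epsilon\int_\rho^{\rho+\epsilon}(1-F_t),\qquad
\ell_t(\rho)-1\leq\frac\epsilon m
+\frac1\epsilon\int_{\rho-\epsilon}^\rho(\ell_t-F_t).
\]
The last integral is at most $\gamma_t/R$. Since $\epsilon$ is
arbitrary, (\ref{eq:limits}) implies $\avg{|\ell_t(\rho)-1|}\to0$.

We next determine the slope. We have
\[
\sum_t(\ell_t(m)-v)=\sum_t\gamma_t+n\Bigl(\int F\,d\mu-v\Bigr)
+\sum_t\int\bigl(F_t(x)-\ind{X_t\leq x}\bigr)\,d\mu(x).
\]
The last sum consists of bounded martingale differences, so
$\E|\sum_t(\ell_t(m)-v)|=o(n)$. Since
$(\rho-m)(s_t-1)=(\ell_t(\rho)-1)-(\ell_t(m)-v)$, it follows that
\begin{equation}\label{eq:slopes}
\E\Bigl|\sum_t(s_t-1)\Bigr|=o(n).
\end{equation}
Now let $\adv$ spend more where the slope is larger. Let $\nu_t$ have
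density $1+m(s_t-1)(x-m)$ with respect to $\mu$. This density lies in
$[0,2]$, and $\nu_t$ has mean $m_t=m+m\sigma^2(s_t-1)\geq m/2$.
Moreover,
\[
\int F_t\,d\nu_t\geq\ell_t(m_t)-2\gamma_t
=\ell_t(m)+m\sigma^2s_t(s_t-1)-2\gamma_t .
\]
By Lemma~\ref{lem:round}, (\ref{eq:limits}), and~(\ref{eq:slopes}), we
get $\avg{s_t(s_t-1)}\leq o(1)$. Subtracting $\avg{s_t-1}=o(1)$ gives
$\avg{(s_t-1)^2}\to0$. The lemma follows from
$\int|F_t-\Lambda|\,d\mu\leq\gamma_t+|\ell_t(\rho)-1|+|s_t-1|$.
\end{proof}

The third lemma passes to the Brownian limit without assuming any
regularity of the bids. Write $\widetilde W(x)=W(\Lambda(x))$. Call a
sequence of random bounded functions $H_n$ on $[0,\rho]$ {\em
bridge-like} if the following two conditions hold:
\begin{enumerate}
\item[B1.] $\sup_{n,x}\E H_n(x)^2<\infty$.
\item[B2.] For any probability measures $\omega_0,\ldots,\omega_r$ with
bounded densities with respect to $\mu$, the vector
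$(\int H_n\,d\omega_j)_j$ converges in distribution to
$(\int\widetilde W\,d\omega_j)_j$.
\end{enumerate}

\begin{lemma}\label{lem:smooth}
If $H_n$ is bridge-like and the $h_n$ are deterministic bounded
measurable functions with $\int h_n\,d\mu\geq0$, then
$\liminf_n\E\,\Gamma(h_n+H_n)\geq\kappa(R)$.
\end{lemma}
\begin{proof}
Fix an integer $r$ with $\eta=1/(r\sigma^2)<1$. Let
$\phi_0,\ldots,\phi_r$ be the piecewise linear hat functions with nodes
$x_j=j\rho/r$, so that $\sum_j\phi_j(x)=1$ and $\sum_jx_j\phi_j(x)=x$.
Let $p_j=\int\phi_j\,d\mu$ and $c_j=p_j^{-1}\int x\phi_j\,d\mu-x_j$.
Then $|c_j|\leq1/r$ and $\sum_jp_jc_j=0$. Define $\omega_j$ by
\[
\frac{d\omega_j}{d\mu}(x)=(1-\eta)\frac{\phi_j(x)}{p_j}
+\Bigl(\eta-(1-\eta)\frac{c_j(x-m)}{\sigma^2}\Bigr).
\]
The second summand is nonnegative and has integral $\eta$. So
$\omega_j$ is a probability measure. Its mean is $(1-\eta)x_j+\eta m$,
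and $\sum_jp_j\omega_j=\mu$.

Let $Kh=\sum_j(\int h\,d\omega_j)\,\phi_j$. Then $Kh$ is Lipschitz, and
$\int Kh\,d\mu=\int h\,d\mu$. The operator $K$ preserves order. It maps
an affine $\ell$ to the affine function $\ell((1-\eta)x+\eta m)$, which
has the same value at $m$. Therefore $\Gamma(Kh)\leq\Gamma(h)$.

The range of $K$ has finite dimension. By B1 and B2, we can couple
$KH_n$ with $K\widetilde W$ so that $\E\|KH_n-K\widetilde W\|\to0$.
Since $\Gamma$ is $1$-Lipschitz,
\[
\E\Gamma(h_n+H_n)\geq\E\Gamma(Kh_n+KH_n)
\geq\E\Gamma(Kh_n+\widetilde W)-\E\|K\widetilde W-\widetilde W\|-o(1).
\]
The process $\widetilde W-\widetilde W(0)$ has the law of $W$ on
$[0,\rho]$, and $\E\widetilde W(0)=0$. So the first term on the right
is $\E\Gamma(Kh_n+W)\geq\kappa(R)$. Finally,
\[
\|K\widetilde W-\widetilde W\|\leq
\sup_{|x-x'|\leq2/r}|\widetilde W(x)-\widetilde W(x')|
+2\eta\|\widetilde W\|,
\]
and the expectation of the right side tends to zero as $r\to\infty$.
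\end{proof}

\subsection{A matching lower bound on $\adv$'s winning}
\begin{theorem}\label{thm:strict}
For each fixed $R>0$, as $n\to\infty$,
\[
\optst(n,R)=vn+(\kappa(R)+o(1))\sqrt n,
\]
where $\kappa(R)>0$ is given by Equation~(\ref{eq:kappa}).
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:kappa} and~\ref{lem:strictupper}, only the lower
bound remains. For each $n$, choose $(\Pi,B)$ with
$\wst(\Pi,B)\leq\optst(n,R)+1$. By Lemma~\ref{lem:strictupper}, this
sequence satisfies the hypothesis of Lemma~\ref{lem:stable}. Let
\[
h_n=\sqrt n\,(F-\Lambda),\qquad
H_n(x)=\frac1{\sqrt n}\sum_t\bigl(F_t(x)-\ind{X_t\leq x}\bigr).
\]
Every bid is used exactly once, so $\sum_t\ind{X_t\leq x}=nF(x)$, and
thus $\sum_tF_t=n\Lambda+\sqrt n\,(h_n+H_n)$. By Lemma~\ref{lem:round}
and the subadditivity of $\Gamma$,
\[
\wst(\Pi,B)\geq vn+\sqrt n\;\E\,\Gamma(h_n+H_n)-O(1).
\]
Inequality~(\ref{eq:lotto}) gives $\int h_n\,d\mu\geq0$. By
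Lemma~\ref{lem:smooth}, it suffices to show that $H_n$ is bridge-like.

Condition B1 holds because $H_n(x)$ is a normalized sum of bounded
martingale differences. For B2, generate $X_t$ as the $V_t$-quantile of
$F_t$. This preserves the law of the final sequence and makes
$\ind{X_t\leq x}=\ind{V_t\leq F_t(x)}$. By the orthogonality of
martingale differences,
\[
\E\bigl(H_n(x)-P_n(\Lambda(x))\bigr)^2\leq\avg{|F_t(x)-\Lambda(x)|}.
\]
The $\mu$-integral of the right side tends to zero by
Lemma~\ref{lem:stable}. Hence B2 follows from
Fact~\ref{fact:bridge}(1).
\end{proof}

Against an oblivious adversary, $\bid$ loses nothing by using
$\unif$~\cite{KQT,CKL}. The next corollary shows that against a
counting adversary she does, at every budget ratio.

\begin{fact}[See~\cite{Hajek}]\label{fact:hajek}
Consider populations of $n$ uniformly bounded vectors of fixed
dimension, whose covariance matrices converge to $\Sigma$. Sample $k$
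of them without replacement, where $k/n\to u\in(0,1)$. Then the
centered sample mean, divided by $\sqrt{(n-k)/(kn)}$, converges in
distribution to a centered normal vector with covariance $\Sigma$.
\end{fact}

\begin{corollary}\label{cor:uniform}
For each fixed $R>0$, as $n\to\infty$,
\[
\inf_B\wst(\unif,B)\geq vn+\Bigl(\frac\pi2\kappa(R)-o(1)\Bigr)\sqrt n .
\]
\end{corollary}
\begin{proof}
It suffices to consider a sequence of bid sets with
$\wst(\unif,B)\leq vn+O(\sqrt n)$. By Lemma~\ref{lem:stable},
$\int|F-\Lambda|\,d\mu\to0$. Fix $u\in(0,1)$, and let
$k=\lceil un\rceil$, $t=n-k+1$, and $\tau=\sqrt{(n-k)/(kn)}$. Then
$F_t$ is the empirical distribution function of $k$ bids sampled from
$B$ without replacement.

We claim that $H_n=(F_t-F)/\tau$ is bridge-like. Condition B1 holds
because $\E H_n(x)^2=\frac n{n-1}F(x)(1-F(x))$. For B2, apply
Fact~\ref{fact:hajek} to the vectors $(\omega_j([y,\infty)))_j$ with
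$y\in B$. Their covariances are
\[
\iint\bigl(\min\{F(x),F(x')\}-F(x)F(x')\bigr)\,
d\omega_i(x)\,d\omega_j(x'),
\]
and these converge to the same expressions with $\Lambda$ in place of
$F$, which are the covariances of $(\int\widetilde W\,d\omega_j)_j$.

Lemma~\ref{lem:smooth} with $h_n=(F-\Lambda)/\tau$ now gives
\[
\liminf_n\sqrt n\,\bigl(\E\Gamma(F_t)-v\bigr)
\geq\kappa(R)\sqrt{\frac{1-u}u}.
\]
Also, $\E\Gamma(F_t)\geq\int F\,d\mu\geq v$ for every $t$. The
corollary follows from Lemma~\ref{lem:round}, Fatou's lemma, and
$\int_0^1\sqrt{(1-u)/u}\,du=\pi/2$.
\end{proof}

{\em Remark.} Since $\kappa(1)<\sqrt{\pi/8}$, the two kinds of budget
already differ in the $\sqrt n$ term. Still, Corollary~\ref{cor:Q} and
Lemma~\ref{lem:kappa} show that for $R=1$ and a strict budget, the
excess over $n/2$ conceded by plain linear probing is within a factor
$2+o(1)$ of the least possible.

\section{Open problems}\label{sec:open}
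We know only that $\sqrt{\pi/32}\leq\kappa(1)<\sqrt{\pi/8}$. A closed
form for $\kappa(1)$ would give $\kappa(R)$ for all $R\geq1$. The exact
value of $\optst(n,R)$ for finite $n$ is also open. Our martingale
prices are defined by conditional expectations, and we have not bounded
the time needed to compute them; a nearly linear-time shuffle with the
same guarantee would be useful. Finally, the auctioneer might announce
only the winner of each object. Our upper bounds continue to hold in
that model, but our adversaries need to see the bids themselves.

\end{document}
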